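# The Price of Decoupling: Tight Bounds for Solving and Abstention under a Hard Token Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

A reasoner with a token cap can be trained separately for each risk target, or trained once for accuracy and filtered afterwards. With unlimited computation the second option loses nothing. Under a cap it can lose, because finding an answer and checking it compete for the same tokens. We determine the worst-case loss up to constant factors in a query model of budgeted reasoning, comparing at equal budget and at all risk targets at once.

Suppose that doubling the budget never raises the optimal utility by more than $\delta$. Then an accuracy-optimal solver, followed by a short audit that cannot change its answer, is within $O(\delta\log\log(1/\delta))$ of the best solver for every target. No solver that runs before the target is known has a better worst-case rate. Every fixed training reward is at least quadratically worse: the best rate is $\Theta(\sqrt{\delta\log\log(1/\delta)})$, and binary or penalty rewards without an audit lose a constant. With no assumption on the task, the losses $\varepsilon_k$ of decoupling at budgets $2^k$ satisfy $\sum_k\varepsilon_k^{3/2}\le12$. The exponent $3/2$ is optimal, while the best exponent for a fixed reward is $2$.

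## 1 Introduction

A budgeted reasoner must produce an answer and decide whether to submit it. Chen and Li [1] separate these decisions. They train with binary correctness rewards, freeze the solver, and choose a submission cutoff by conformal risk control (CRC) [2]. The same solver then serves every risk target.

The evidence for this design is favorable but not uniform. In [1], it leads calibrated penalty-trained solvers in all twelve matched comparisons at a 4K cap. At 8K on Omni-MATH, it retains 4.0 percentage points fewer correct answers than calibrated Penalty RL. Classical theory does not say how large such reversals can be. Chow's rule [3] makes decoupling optimal when the evidence is fixed, but a budgeted reasoner chooses its evidence. A tolerant user may want the tokens spent on a good guess, while a strict user may prefer an occasional proof.

**We prove that decoupling has the optimal worst-case loss, provided some tokens are reserved for an audit.** We measure loss by *regret*: the largest utility gap, over all wrong-answer penalties, to a solver of the same budget optimized for that penalty. Table 1 gives the rates.

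| How the frozen solver is obtained | Regret when each doubling gains at most $\delta$ | Number of budgets $2^k$ with regret $\ge\varepsilon$, on arbitrary tasks |
|---|---|---|
| Binary or penalty reward, no audit | $\Theta(1)$ | $\infty$ |
| Best fixed reward | $\Theta\big(\sqrt{\delta\log\log(1/\delta)}\big)$ | $\Theta(\varepsilon^{-2})$ |
| **Binary reward, then an audit** | $\Theta(\delta\log\log(1/\delta))$ | $\Theta(\varepsilon^{-3/2})$ |
| Best possible method | $\Theta(\delta\log\log(1/\delta))$ | $\Theta(\varepsilon^{-3/2})$ |

*Table 1: **Worst-case cost of serving all risk targets with one solver.** Rates are for small $\delta$ and $\varepsilon$. Every row is given the best submission rule for its transcript.*

There are three main results.

- **A tight price of decoupling.** The price is governed by the gain from doubling test-time compute, and the audit needs only a vanishing fraction of the budget (Theorems 1 and 2).
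- **A bound for every task.** Decoupling loses $\varepsilon$ at no more than $12\varepsilon^{-3/2}$ dyadic budgets, and no method improves the exponent (Theorem 3).
- **A separation from every fixed reward.** Rewards that train answering and confidence together, including proper scoring rules, have strictly worse rates even when maximized exactly (Theorem 4).

## 2 Problem Formulation

Logarithms are to base two, and $\|\cdot\|$ is the supremum norm on $[0,1]$.

**Budgeted computation.** A *task* is a joint distribution of a prompt, a family of *probes*, and correctness indicators $C_y\in\{0,1\}$ for answers $y$ in a finite set. A probe is a finite-valued random variable with a positive integer cost. It stands for a reasoning segment, a tool call, or a check. There are finitely many probes of each cost.

A procedure with budget $B$ sees the prompt and buys probes adaptively, spending at most $B$ on every run. It may randomize. Its *transcript* consists of the prompt, its coins, and its observations. Each prompt admits finitely many deterministic procedures of a given budget, so the maxima below are attained.

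**Specialists.** A *specialist* $\sigma$ is a procedure that submits an answer or abstains. Let $R(\sigma)$ and $W(\sigma)$ be its probabilities of a correct and a wrong submission. At *price* $c\in[0,1]$, put

$$J_c(\sigma)=(1-c)R(\sigma)-cW(\sigma),\qquad V_B(c)=\max_{\sigma\text{ of budget }B}J_c(\sigma).$$

Up to scale, $J_c$ is the reward with wrong-answer penalty $c/(1-c)$. In particular, $V_B(0)$ is the optimal accuracy. Write $R_B^\star(\alpha)$ for the supremum of $R(\sigma)$ over budget-$B$ specialists with $W(\sigma)\le\alpha$.

**Frozen solvers.** A *target-free solver* $T$ outputs an answer without knowing $c$ or $\alpha$. Let $P$ be the probability that its answer is correct given its transcript. The best selector at price $c$ submits when $P>c$. We therefore define

$$U_T(c)=\mathbb E(P-c)_+,\qquad \operatorname{Reg}_B(T)=\max_{c\in[0,1]}\{V_B(c)-U_T(c)\}.$$

Both $V_B$ and $U_T$ are convex, have slopes in $[-1,0]$, and vanish at $1$. We call such functions *value curves*.

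**Scaling.** A task is *$\delta$-gradual* if $\|V_{2b}-V_b\|\le\delta$ for every integer $b\ge1$. The value of the first token is unrestricted.

## 3 Solve-then-Audit: Method and Theory

### 3.1 Fixing the answer before auditing it

A *decoupled solver* spends $B-A$ tokens running an accuracy-optimal solver of that budget. It then spends at most $A$ tokens on an *audit*, which adds evidence to the transcript and leaves the answer unchanged.

**Theorem 1 (Price of decoupling).** *Fix a task and positive integers $L,A,B$ with $2L^2\le A\le B/2$. There is an audit of budget $A$ such that, for every solver $\pi$ of budget $B-A$ that always answers, the audited solver $T$ satisfies*

$$\operatorname{Reg}_B(T)\le \{V_B(0)-R(\pi)\}+\big\|V_B-V_{\lfloor A/(2L^2)\rfloor}\big\|+3\cdot2^{-L}.\tag{1}$$

*If the task is $\delta$-gradual with $0<\delta<1$, $L=\lceil\log(1/\delta)\rceil$, and $\pi$ is accuracy-optimal, then*

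$$\operatorname{Reg}_B(T)\le\delta\,\{2\log L+\log(B/A)+7\}.\tag{2}$$

*Proof.* Appendix A.2 combines the two lemmas below.

For $B\ge2L^3$, an audit of about $B/L$ tokens already gives regret $O(\delta\log\log(1/\delta))$. Imperfect accuracy training enters (1) additively.

### 3.2 Why the accuracy-trained answer is enough

A specialist could be better in two ways: it could select better problems, or answer the selected problems better. The second advantage is small, because it could also be used to raise accuracy.

**Lemma 1 (Answer exchange).** *Let $\pi$ have budget $B-A$ and always answer, with correctness indicator $C_\pi$. Let $\sigma$ be a specialist of budget $A$ with submission indicator $G$. For every $c$,*

$$\mathbb E[G(C_\pi-c)]\ge J_c(\sigma)-\{V_B(0)-R(\pi)\}.$$

*Proof.* Appendix A.1 adapts the patching argument of [4, 5].

If the price is known and $B$ is even, the audit can run the best specialist of budget $B/2$. On a $\delta$-gradual task this loses at most $2\delta$. The iterated logarithm in (2) is thus the cost of leaving the price open.

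### 3.3 Why can a short audit serve every price?

Calling one specialist for each price on a grid would take polynomially many calls in $1/\delta$. Dividing the budget among them gives only $O(\delta\log(1/\delta))$ regret. Adaptive calls do better, and any polylogarithmic number suffices for the rate in (2).

**Lemma 2 (Adaptive audit).** *For integers $b,L\ge1$, some target-free solver makes at most $2L^2$ calls to budget-$b$ specialists and has value curve at least $V_b-3\cdot2^{-L}$.*

*Proof.* Appendix A.2 uses $2L$ calls per round to halve the deficit at all prices, up to an error $2^{-L}$.

The controller is a table with $O(L8^L)$ entries. It reads only whether each specialist submitted. Theorem 1 therefore treats procedures as black boxes that can be run in sequence.

### 3.4 From regret to finite-sample risk control

Let the score $S\in[0,1]$ be the quantile rank of $-P$, with ties broken at random. Given $N$ independent calibration problems, put $j=\lfloor(N+1)\alpha\rfloor$. For $j\ge1$, the CRC rule of [1, 2] submits when $S$ is below the $j$th smallest wrong calibration score. It submits everything if there are fewer than $j$ wrong answers.

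**Proposition 1 (Risk-constrained performance).** *For $\varepsilon\ge0$, we have $\operatorname{Reg}_B(T)\le\varepsilon$ if and only if, for every budget-$B$ specialist $\sigma$, some randomized selector for $T$ achieves*

$$R\ge R(\sigma)-\varepsilon,\qquad W\le W(\sigma)+\varepsilon.$$

*In that case, for $\alpha\in[\varepsilon,1)$ and $N\alpha\ge4$, CRC gives*

$$\mathbb EW\le\alpha,\qquad \mathbb ER\ge\Big(1-\frac2{\sqrt{N\alpha}}\Big)\{R_B^\star(\alpha-\varepsilon)-\varepsilon\}.$$

*Proof.* Appendix A.3 uses convex separation and an order-statistic calculation.

Because the first statement is an equivalence, the lower bounds below also apply to performance under a wrong-submission constraint.

## 4 Results

For $0<\delta\le2^{-128}$, write $n_\delta=\lfloor\log\log(1/\delta)\rfloor-6$. We have not optimized constants.

### 4.1 Q1: Can any frozen solver do better?

**Theorem 2 (The iterated logarithm is necessary).** *Let $0<\delta\le2^{-128}$, and let $B\ge\log(1/\delta)$ be a power of two. There is a $\delta$-gradual task on which every target-free solver of budget $B$ has*

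$$\operatorname{Reg}_B(T)\ge n_\delta\,\delta/8.$$

*Proof.* Appendix A.4 constructs the task.

Each problem in this task admits about $\log(1/\delta)$ checks, which move confidence on different scales. A specialist knows which scale matters at its price and needs only one check. A target-free solver needs a constant fraction of them. Spreading the costs of the checks over $n_\delta$ doublings divides the gain per doubling by $n_\delta$ and preserves the regret.

### 4.2 Q2: What holds without a scaling assumption?

**Theorem 3 (Total price over all budgets).**

*(a) Every task has decoupled solvers $T_1,T_2,\ldots$, where $T_k$ has budget $2^k$ and reserves half for its audit, such that*

$$\sum_{k\ge1}\operatorname{Reg}_{2^k}(T_k)^{3/2}\le12.$$

*(b) For $0<\varepsilon\le10^{-5}$, some task has at least $\lfloor\varepsilon^{-3/2}/4500\rfloor$ budgets $2^k$ at which every target-free solver has regret at least $\varepsilon$.*

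The exponent comes from a limit on how often evidence can be useful.

**Lemma 3 (Chains of value curves).** *If $f_0\le f_1\le\cdots$ are value curves, then $\sum_k\|f_{k+1}-f_k\|^{3/2}\le3$.*

*Proof.* Appendix A.5 proves the lemma and both parts of the theorem.

### 4.3 Q3: Can one training reward replace the audit?

A *fixed reward* is a task-independent function $r(s,C)$ of a report $s$ and the answer's correctness $C$. The report may be an abstention or a confidence. We assume that the set of pairs $(r(s,0),r(s,1))$ is compact. A *maximizer* is a procedure with the largest expected reward at its budget.

When exactly one of two answers is correct, with probabilities $p$ and $1-p$, the best expected reward is

$$\varphi(p)=\max_{p'\in\{p,1-p\}}\ \max_s\ \{p'r(s,1)+(1-p')r(s,0)\}.$$

Call $r$ *nontrivial* if $\varphi(1)>\varphi(1/2)$, meaning that knowing the answer is worth more than guessing.

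**Theorem 4 (Fixed rewards).**

*(a) Fix the binary reward or any wrong-answer penalty. For every $\delta>0$, there is a $\delta$-gradual task on which every maximizer, at every budget $2^k$ with $k\ge1$, has regret at least $1/64$.*

*(b) Fix any nontrivial reward. For $\delta$ and $B$ as in Theorem 2, there is a $\delta$-gradual task on which every maximizer has regret at least $\sqrt{n_\delta\delta}/120$. For $0<\varepsilon\le2^{-11}$, there is a task with at least $\lfloor\varepsilon^{-2}/8192\rfloor$ budgets $2^k$ at which every maximizer has regret at least $\varepsilon$.*

*(c) The reward $r(s,C)=C-(s-C)^2$, $s\in[0,1]$, of [6] attains both rates in (b). On every task, its maximizers $T^{(B)}$ satisfy*

$$\operatorname{Reg}_B(T^{(B)})^2\le2\inf_{T\text{ of budget }B}\operatorname{Reg}_B(T),\qquad\sum_{k\ge1}\operatorname{Reg}_{2^k}(T^{(2^k)})^2\le1.$$

*Proof.* Appendix A.6 gives two constructions and the matching upper bounds.

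In these examples the maximizer skips a one-token check, because spending the entire cap elsewhere earns slightly more reward. No score computed from its transcript can recover the missing evidence.

## 5 Related Work

**Training and post-hoc abstention.** Cortes, DeSalvo, and Mohri [7] show that learning a classifier and rejector jointly can outperform confidence-based rejection in restricted classes. Chen and Li [1] and Zhang et al. [8] give empirical support for accuracy training followed by selection. The analyses in [1] and [9] explain how penalties can obstruct optimization. Our results concern the loss that remains when optimization succeeds. Kalai et al. [10] propose evaluating abstention across stated confidence targets, and Damani et al. [6] introduce the reward in Theorem 4(c).

**Optimality at most model sizes.** The closest theoretical precedent is Błasiok et al. [5]. They show that squared-loss minimization gives multicalibration at all but boundedly many network sizes, with inverse-square dependence on the error. The summation in Theorem 4(c) follows their argument. For abstention, Theorems 3 and 4 show that every fixed reward meets this inverse-square barrier, and that decoupling lowers the exponent to the optimal $3/2$.

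**One predictor for many losses.** Omniprediction [11] asks for one forecast that competes with a separate benchmark for each loss. The constructions in [12, 13] combine many benchmark predictors and do not charge the combination to a benchmark's budget. Here both sides have the same cap, and the solver must also choose the answer. The split-and-merge structure of Lemma 2 comes from boosting by trees and branching programs [14, 15]. Lemma 3 uses the Moreau envelope [16] in a way suggested by Dudley's approximation of convex bodies [17].

## 6 Discussion and Limitations

**Design consequence.** Binary rewards suffice for choosing the answer. In the worst case they do not make the solver gather the evidence needed to decide on submission. Reserving tokens for that purpose restores the optimal rate.

**Scope.** The results are about population optima. We do not bound the cost of training the specialists or estimating $P$, and we make no guarantee for token-surprise scores. The lower bounds hold in the query model of Section 2. Theorem 4 does not cover rewards that depend on token counts or adapt to the task.

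**Numerical range.** The rates are asymptotic. In [1], doubling the cap raises Binary RL's accuracy by about 5–16 percentage points. At gains of that size, (2) is not numerically informative.

## References

[1] Q. Chen and B. Li. Decoupling solving from abstention: Single-rollout conformal risk control for hard-budget LLM reasoning. arXiv:2611.31065, 2026.

[2] A. Angelopoulos, S. Bates, A. Fisch, L. Lei, and T. Schuster. Conformal risk control. ICLR, 2024.

[3] C. K. Chow. On optimum recognition error and reject tradeoff. IEEE Trans. Inform. Theory, 1970.

[4] I. Globus-Harris, M. Kearns, and A. Roth. An algorithmic framework for bias bounties. FAccT, 2022.

[5] J. Błasiok, P. Gopalan, L. Hu, A. Kalai, and P. Nakkiran. Loss minimization yields multicalibration for large neural networks. ITCS, 2024.

[6] M. Damani et al. Beyond binary rewards: Training LMs to reason about their uncertainty. arXiv:2507.16806, 2025.

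[7] C. Cortes, G. DeSalvo, and M. Mohri. Learning with rejection. ALT, 2016.

[8] J. Zhang et al. Strong yet controllable LLM abstention without learning to abstain. arXiv:2610.16318, 2026.

[9] X. Che, Y. Yuan, W. Zhao, and C. Yu. Abstention as an action can kill both the reward gradient and the KL anchor. arXiv:2608.00301, 2026.

[10] A. Kalai, O. Nachum, S. Vempala, and E. Zhang. Why language models hallucinate. arXiv:2509.04664, 2025.

[11] P. Gopalan, A. Kalai, O. Reingold, V. Sharan, and U. Wieder. Omnipredictors. ITCS, 2022.

[12] P. Okoroafor, R. Kleinberg, and M. Kim. Near-optimal algorithms for omniprediction. arXiv:2501.17205, 2025.

[13] I. Gibbs and R. Tibshirani. Sample-efficient omniprediction for proper losses. arXiv:2510.12769, 2025.

[14] M. Kearns and Y. Mansour. On the boosting ability of top-down decision tree learning algorithms. JCSS, 1999.

[15] Y. Mansour and D. McAllester. Boosting using branching programs. JCSS, 2002.

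[16] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. Bull. Soc. Math. France, 1965.

[17] R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory, 1974.

## A Complete proofs

### A.1 Proof of Lemma 1

Run both procedures. Output $\sigma$'s answer if it submits, and $\pi$'s answer otherwise. This procedure has budget $B$, so

$$R(\pi)+\mathbb E[G(C_\sigma-C_\pi)]\le V_B(0).$$

Since $J_c(\sigma)=\mathbb E[G(C_\sigma-c)]$, rearranging proves the lemma. ∎

### A.2 Proofs of Lemma 2 and Theorem 1

**Step 1: refine the current state.** The audit maintains a finite-valued state $H$ and a held answer. Let $p$ be the probability that this answer is correct given $H$. Initially $H$ is constant and the answer is arbitrary.

On a cell $\{H=h\}$, call some specialists and split the cell according to which ones submit. On each piece, the available sources are the old held answer and the submitting specialists. Hold the answer of the source with the largest conditional probability of correctness, and call that probability $p'$. Then

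$$\mathbb E[(p'-c)_+\mid h]\ge\max\Big\{(p-c)_+,\ \max_{\sigma\text{ called}}J_c(\sigma\mid h)\Big\}.\tag{A.1}$$

The first bound is Jensen's inequality for the old answer. For the second, $p'$ is at least $\sigma$'s conditional correctness probability on each piece where $\sigma$ submits.

**Step 2: choose the specialists.** On this cell, define

$$e_\sigma(c)=J_c(\sigma\mid h)-(p-c)_+,\qquad e(c)=\max_{\sigma\text{ of budget }b}e_\sigma(c)\le1.$$

The function $J_c(\sigma\mid h)$ is affine in $c$ with slope in $[-1,0]$. Hence $e_\sigma$ is nondecreasing on $[0,p]$ and nonincreasing on $[p,1]$, and $e$ is continuous.

For each $j=1,\ldots,L$ such that $\{c:e(c)\ge2^{-j}\}$ is nonempty, call a maximizing specialist at the smallest and at the largest point of this set. Take any $c$ in the set. If $c\ge p$, the specialist for the largest point has $e_\sigma(c)\ge2^{-j}$ by monotonicity. If $c\le p$, the specialist for the smallest point does.

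By (A.1), the gain over $(p-c)_+$ is therefore at least $e(c)/2$ whenever $e(c)\ge2^{-L}$. The gain is always nonnegative, so it is at least $(e(c)-2^{-L})/2$ for every $c$.

**Step 3: merge and repeat.** Divide $[0,1]$ into $2^L$ equal intervals. Let the next state record only the interval containing $p'$, and keep the held answer. For a variable $X$ in such an interval,

$$\mathbb E(X-c)_+-(\mathbb EX-c)_+\le\tfrac12\mathbb E|X-\mathbb EX|\le2^{-L-1},$$

which bounds the loss from merging.

Let $D_t(c)=V_b(c)-\mathbb E(p-c)_+$ after $t$ rounds. Optimizing separately on each cell can only help, so $D_t(c)\le\mathbb Ee(c)$. Consequently,

$$D_{t+1}(c)\le\tfrac12D_t(c)+2^{-L}.$$

As $D_0\le1$, we obtain $D_L\le3\cdot2^{-L}$ after at most $2L^2$ calls. This proves Lemma 2.

**Step 4: exchange the answer.** Use this procedure as the audit, with $b=\lfloor A/(2L^2)\rfloor$. For a price $c$, apply Lemma 1 to the specialist that runs the audit and submits its held answer when $p>c$. Its submission indicator is a function of $T$'s transcript. Thus

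$$U_T(c)\ge V_b(c)-3\cdot2^{-L}-\{V_B(0)-R(\pi)\},$$

which gives (1).

For (2), the first term of (1) is at most $\delta$ because $2(B-A)\ge B$. Since $b\ge A/(4L^2)$, the second is at most

$$\delta\lceil\log(B/b)\rceil\le\delta\{\log(B/A)+2\log L+3\}.$$

The third is at most $3\delta$. ∎

### A.3 Proof of Proposition 1

**Step 1: separate.** The pairs $(R,W)$ achievable by randomized selectors form a compact convex set. Enlarge it by allowing $R$ to decrease and $W$ to increase. By separation, the enlarged set contains $(R(\sigma)-\varepsilon,W(\sigma)+\varepsilon)$ exactly when $J_c(\sigma)-\varepsilon\le U_T(c)$ for all $c\in[0,1]$. This proves the equivalence.

**Step 2: calibrate.** Let $\rho(w)$ be the largest $R$ among selectors with $W\le w$. This function is nonnegative, nondecreasing, and concave. Step 1 gives $\rho(\alpha)\ge R_B^\star(\alpha-\varepsilon)-\varepsilon$. By the Neyman–Pearson lemma, a threshold on $S$ with wrong-submission probability $w>0$ attains $\rho(w)$.

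The function $F(t)=\Pr(\text{wrong},S<t)$ is continuous. Map each wrong calibration problem to $F(S)$, and each other problem to an independent uniform point of $[F(1),1]$. The resulting points are independent and uniform on $[0,1]$. Their $j$th order statistic $\beta$ has mean $j/(N+1)$ and variance at most $\alpha/N$.

The CRC cutoff has $W=\min\{\beta,F(1)\}$ and $R=\rho(\beta)$. Hence $\mathbb EW\le\alpha$. Concavity gives $\rho(\beta)\ge\rho(\alpha)\{1-(\alpha-\beta)_+/\alpha\}$, and

$$\mathbb E(\alpha-\beta)_+\le1/N+\sqrt{\alpha/N}\le2\sqrt{\alpha/N}.\qquad∎$$

### A.4 Proof of Theorem 2

We use the following identity for bounded $X$. Its integrand is nonnegative.

$$\int_{\mathbb R}\{\mathbb E(X-t)_+-(\mathbb EX-t)_+\}\,dt=\tfrac12\operatorname{Var}X.\tag{A.2}$$

**Step 1: construct the multiscale task.** Put $n=n_\delta$, $d=2^{n-1}$, and $M=32d$. Fix $0<\nu\le n\delta/2$ and put $\gamma=\nu/M$. Since $\delta\le16^{-M}$, we have $\nu\le4^{-M-4}$.

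A hidden jump $D$ equals $2^{-j}$ with probability $\gamma4^j$ for $j=3,\ldots,M+2$, and equals zero otherwise. With $D_{\min}=2^{-M-2}$ and $\mu=\mathbb ED\le\gamma2^{M+3}$, we have

$$\mathbb ED^2=\nu\le\frac{D_{\min}^2}{16},\qquad\Pr(D>0)\le\frac1{16},\qquad\mu\le\frac{D_{\min}}{16},\qquad\mu^2\le\frac\gamma4.\tag{A.3}$$

The prompt consists of $u$, uniform on $[1/2,3/4]$, and a class, uniform on $\{0,\ldots,n-1\}$. These and $D$ are independent. Exactly one of two answers is correct. The *default* answer is correct with probability $u+D\ge1/2$, so choosing the other answer never helps.

Probe $(i,j)$ costs $B/2^i$. It reveals whether $D=2^{-j}$ if the class is $i$, and is constant otherwise. Thus budget $B$ affords between $1$ and $d$ informative probes, depending on the class.

**Step 2: bound the gain per doubling.** Let $v_c(m)$ be the optimal utility at price $c$ with $m$ informative probes, averaged over $u$. Since $u$ has density $4$, (A.2) gives

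$$v_c(\infty)-v_c(0)\le2\nu.\tag{A.4}$$

We have $V_b(c)=n^{-1}\sum_{i=0}^{n-1}v_c(\lfloor2^ib/B\rfloor)$. The difference between budgets $2b$ and $b$ telescopes, so

$$\|V_{2b}-V_b\|\le2\nu/n.\tag{A.5}$$

**Step 3: exhibit a good specialist.** Fix $c\in[5/8,3/4]$. If $c-u\in(2^{-j-1},2^{-j}]$ for some $j\in\{3,\ldots,M+2\}$, test jump $j$ and submit exactly when the test is positive. The optimal rule without probes abstains on these prompts, because $\mu<D_{\min}/2$. Follow that rule on all other prompts. This gives

$$V_B(c)-v_c(0)\ge\sum_{j=3}^{M+2}4\gamma4^j\int_{2^{-j-1}}^{2^{-j}}(2^{-j}-t)\,dt=\frac\nu2.$$

**Step 4: bound every target-free solver.** Condition on the prompt and the solver's coins. Let $Q$ be the set of jump values tested when all informative probes are negative. Then $|Q|\le d$, and the transcript is determined by $D\mathbf 1\{D\in Q\}$. Writing $\widehat D$ for the posterior mean of $D$, (A.3) gives

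$$\mathbb E\widehat D^2\le\gamma d+\tfrac{16}{15}\mu^2\le2\gamma d.$$

The curve $\overline U(c)=\mathbb E(u+\widehat D-c)_+$ dominates both $U_T(c)$ and $v_c(0)$. Applying (A.2) conditionally and averaging,

$$\int_0^1\{\overline U(c)-v_c(0)\}\,dc\le\gamma d=\frac\nu{32}.$$

Together with Step 3, this yields $\int_{5/8}^{3/4}(V_B-U_T)\,dc\ge\nu/16-\nu/32$. Hence $\operatorname{Reg}_B(T)\ge\nu/4$. Taking $\nu=n\delta/2$ proves the theorem. ∎

### A.5 Proofs of Lemma 3 and Theorem 3

**Step 1: smooth the value curves.** For a value curve $f$, define

$$\widetilde f(z)=\min_{c\in[0,1]}\{f(c)+(z-c)^2/2\}.$$

Suppose $f\le g$ are value curves and $e=\|g-f\|=g(c_0)-f(c_0)$. Then $\widetilde f\le\widetilde g\le\widetilde f+1$. Choose a supporting slope $s\in[-1,0]$ of $g$ at $c_0$. Bounding $g$ below by its supporting line, and testing $c=c_0$ for $f$, gives

$$\widetilde g(c_0+s+t)\ge g(c_0)+st+\tfrac12s^2,\qquad\widetilde f(c_0+s+t)\le f(c_0)+\tfrac12(s+t)^2.$$

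The difference is at least $e-t^2/2$. For $|t|\le\sqrt{2e}$, the point $c_0+s+t$ lies in $I=[-1-\sqrt2,1+\sqrt2]$. Therefore

$$\int_I(\widetilde g-\widetilde f)\ge\frac{4\sqrt2}3e^{3/2}.$$

Along an increasing chain the left sides sum to at most $2+2\sqrt2$. Since $3(2+2\sqrt2)/(4\sqrt2)<3$, Lemma 3 follows.

**Step 2: build one sequence of audits.** Use the refinement in (A.1) without merging. Let $U_k(c)=\mathbb E(p-c)_+$ after $k$ calls, and put

$$e_k=\max_c\{V_{2^k}(c)-U_k(c)\}\ge0.$$

For call $k+1$, use a budget-$2^k$ specialist that is optimal at a maximizing price. By (A.1), $U_{k+1}\ge U_k$ and $\|U_{k+1}-U_k\|\ge e_k$. Lemma 3 gives $\sum_{k\ge0}e_k^{3/2}\le3$.

The first $k$ calls cost at most $2^k-1$. Let $T_{k+1}$ use them to audit an accuracy-optimal solver of budget $2^k$. By Lemma 1,

$$\operatorname{Reg}_{2^{k+1}}(T_{k+1})\le e_k+\|V_{2^{k+1}}-V_{2^k}\|+\{V_{2^{k+1}}(0)-V_{2^k}(0)\}.$$

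The first two sequences have $\ell^{3/2}$ norm at most $3^{2/3}$ by Lemma 3. The third is nonnegative and sums to at most $1$. Minkowski's inequality proves (a), since $(2\cdot3^{2/3}+1)^{3/2}<12$.

**Step 3: construct the lower-bound task.** Put $a=\sqrt{80\varepsilon/3}\le1/20$ and $K=\lfloor a^{-3}/32\rfloor\ge\lfloor\varepsilon^{-3/2}/4500\rfloor$. For $t=1,\ldots,K$, take mutually independent variables:

- $\xi_t=\pm a$, each with probability $1/2$;
- $\xi_t'=\pm4a$, each with probability $1/32$, and zero otherwise;
- $\zeta_t$, uniform on $[0,1]$ and included in the prompt.

Define a martingale on the lattice $1/2+a\mathbb Z$ by $X_0=1/2$ and

$$X_t=X_{t-1}+\mathbf 1_{E_t}(\xi_t+\xi_t'),\qquad E_t=\{X_{t-1}=x_t,\ \zeta_t\le\theta_t\}.$$

The constants $x_t\in[1/4,3/4]$ and $\theta_t$ are chosen so that $\Pr(E_t)=a/2$.

This choice is possible by induction. Each step adds $a^3$ to the variance, so Chebyshev's inequality puts at least half the mass of $X_{t-1}$ in $[1/4,3/4]$. That interval contains at most $1/a$ lattice points, and one of them has mass at least $a/2$. Since $5a\le1/4$, the martingale stays in $[0,1]$.

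The task has one answer, correct with probability $X_K$. Its probes are $\xi_t$ and $\xi_t'$, each of cost $6\cdot8^{t-1}$.

**Step 4: find a conflict at each stage.** Budget $8^t$ affords all probes from earlier stages together with either probe from stage $t$. It cannot afford both stage-$t$ probes, or any later probe. Grant the target-free solver all earlier probes for free.

Outside $E_t$, neither stage-$t$ probe changes the posterior. On $E_t$, the optimal conditional utilities are:

| Probe bought | Price $x_t$ | Price $x_t+a$ |
|---|---|---|
| $\xi_t$ | $a/2$ | $0$ |
| $\xi_t'$ | $a/8$ | $3a/32$ |

A specialist obtains the larger entry in its column. If the solver buys $\xi_t$ with probability $w$ given $E_t$, its regret is at least

$$\frac a2\max\Big\{(1-w)\frac{3a}8,\ w\frac{3a}{32}\Big\}\ge\frac{3a^2}{80}=\varepsilon.$$

This holds at all $K$ budgets $8^t$, proving (b). ∎

### A.6 Proof of Theorem 4

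The function $\varphi$ is continuous, convex, and symmetric about $1/2$. For $a>0$ and $[q-a,q+a]\subseteq[1/2,1]$, put

$$\Delta_a(q)=\tfrac12\{\varphi(q-a)+\varphi(q+a)\}-\varphi(q),\qquad\Lambda(q)=\varphi(1)-\varphi(q).$$

Nontriviality and convexity give $\Lambda(q)>0$. In Steps 1–6 there are two answers, exactly one of which is correct.

**Step 1: construct the ladder task.** Take masses $z_k\ge0$, $k\ge1$, with $\sum_kz_k\le1/2$. A hidden level $Z$ equals $k$ with probability $z_k$, and $\infty$ otherwise. Let $\xi$ be an independent fair sign. The default answer is correct with probability $q$ if $Z<\infty$, and $q+a\xi$ if $Z=\infty$.

The prompt is constant. A one-token probe reveals $\xi$. *Rung $k$* is a probe of cost $2^k$. It reveals $Z$ and the correct answer if $Z\le k$, and returns a blank otherwise. Rung $0$ means no probe.

This task is $(\sup_kz_k)$-gradual. Indeed, a deterministic procedure of budget $2b$ either buys only a rung of cost $2b$, or can be simulated from $\xi$ and the highest rung of cost below $2b$. In either case, replacing the rung by the one below fits within budget $b$. The replacement changes the observation with probability at most $\sup_kz_k$, and utilities lie in an interval of length one.

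At budget $2^k$, buying rung $k$ exhausts the budget and earns expected reward $\varphi(q)+\Lambda(q)\sum_{i\le k}z_i$. Any other choice reveals at most $\xi$ and rung $k-1$. After a blank, its posterior is then $q\pm a'$ with $a'=a\Pr(Z=\infty\mid Z\ge k)\le a$. It earns at most

$$\varphi(q)+\Lambda(q)\sum_{i<k}z_i+\Delta_a(q).$$

Thus every maximizer buys rung $k$ when $z_k\Lambda(q)>\Delta_a(q)$.

At price $q$, a specialist buying $\xi$ and rung $k-1$ gains $a\Pr(Z=\infty)/2\ge a/4$ on blanks. It loses only $z_k(1-q)\le z_k/2$ on revealed answers. We have shown that

$$z_k\Lambda(q)>\Delta_a(q)\quad\Longrightarrow\quad\text{every maximizer at budget }2^k\text{ has regret at least }\frac a4-\frac{z_k}2.\tag{A.6}$$

**Step 2: prove (a).** For a penalty $\lambda\ge0$, we have $\varphi(p)=((1+\lambda)p-\lambda)_+$ on $[1/2,1]$. The binary reward is the case $\lambda=0$. This function has at most one kink, so $\Delta_{1/8}(q)=0$ for some $q\in\{5/8,7/8\}$. Apply (A.6) with $a=1/8$ and $z_k=2^{-k}\min\{\delta,1/32\}$.

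**Step 3: prove the counting bound in (b).** Put $a=8\varepsilon$. The grid $5/8,\ 5/8+a,\ldots$ has at least $1/(8a)$ points in $[5/8,3/4]$. Summing $\Delta_a$ over these points telescopes. Since $\varphi$ is convex and nondecreasing on $[1/2,1]$, the sum is at most $4a\{\varphi(1)-\varphi(7/8)\}$. Some grid point therefore satisfies $\Delta_a(q)\le32a^2\Lambda(q)$.

Set $z_k=64a^2$ for $k\le\lfloor\varepsilon^{-2}/8192\rfloor$, and $z_k=0$ afterwards. At each of these budgets, (A.6) gives regret at least $2\varepsilon-2048\varepsilon^2\ge\varepsilon$.

**Step 4: construct the gradual task in (b).** Use the notation of Appendix A.4 with $\nu=n\delta/12$, and put $a=\sqrt\nu/4$. Let $q$ minimize $\Delta_a$ on $[1/2+a,1-a]$, with minimum $\eta$. It suffices to prove regret at least $a/8$, which exceeds $\sqrt{n\delta}/120$.

If $\eta=0$, apply (A.6) with $z_k=2^{-k}\min\{\delta,a/4\}$. Suppose now that $\eta>0$. Let the prompt be constant, and let a hidden fair coin choose between two types of problem.

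- Type I is the multiscale task, with $u$ and the class now hidden.
- On type II, the default answer is correct with probability $q+a\xi$ for a fair sign $\xi$. The multiscale probes return their negative value.

Add two probes, both of which reveal the type. A *one-token probe* also reveals $u$ and the class on type I, and $\xi$ on type II. A *bundle*, of cost $B$, also reveals $(u,D)$ on type I and nothing further on type II.

**Step 5: show that every maximizer buys the bundle.** Let $1/2\le v<w\le1$ with $w-v\ge8a$, and put $K=\lfloor(w-v)/a\rfloor$. The second differences of $\varphi$ on the grid $v,v+a,\ldots,v+Ka$ are at least $2\eta$. Summing them twice and using convexity gives

$$\varphi(w)-\varphi(v)-\varphi'_+(v)(w-v)\ge\eta K(K-1)\ge\frac{\eta(w-v)^2}{2a^2}.\tag{A.7}$$

Consider a procedure that does not buy the bundle, and grant it the one-token probe for free. On type II it earns at most $\eta$ more than the bundle does.

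On type I, condition on $u$, the class, and the coins, and define $Q$ as in Appendix A.4. When $D\notin Q$, the posterior is $v=u+\mathbb E[D\mid D\notin Q]\le u+D_{\min}/15$. Each untested jump $2^{-j}$ thus satisfies $u+2^{-j}-v\ge2^{-j-1}\ge8a$, by (A.3). Average the left side of (A.7) at $w=u+D$ over this event. It is always nonnegative, and its linear term has mean zero. The bundle therefore earns more on type I by at least

$$\sum_{j:\,2^{-j}\notin Q}\gamma4^j\cdot\frac{\eta4^{-j}}{8a^2}\ge\frac{(M-d)\gamma\eta}{8a^2}=\frac{31}{16}\eta>\eta.$$

So every maximizer buys the bundle and nothing else.

At price $q$, the bundle yields utility at most $v_q(\infty)/2$. The one-token probe yields $v_q(0)/2+a/4$. By (A.4), the regret is at least $a/4-\nu\ge a/8$.

**Step 6: verify gradual scaling.** We first bound $v_c(\infty)-v_c(m)$ in the multiscale task. Put $t=c-u$. If $t\le0$ or $t\ge1/8$, probes do not affect the optimal decision. Otherwise, test the $m$ smallest jumps exceeding $t$, or all of them if there are fewer, and submit on a positive result. The missed utility is at most the sum of $\gamma2^j$ over the remaining jumps exceeding $t$. This sum is at most $2^{1-m}\gamma\min\{1/t,2^{M+2}\}$. Integrating over $u$ gives

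$$v_c(\infty)-v_c(m)\le8\nu\,2^{-m}.\tag{A.8}$$

Let $V^{\rm I}_b$ be the multiscale value curve, and put

$$F_b(c)=\tfrac12V_b^{\rm I}(c)+\tfrac12\mathbb E(q+a\xi-c)_+.$$

For the combined task, $F_{b-1}\le V_b\le F_\infty$ for all $b\ge1$. Also $V_b\le F_b$ when $b<B$.

If $b=1$, then $V_2\le F_2=F_0\le V_1$, because every multiscale probe costs more than two tokens. If $2\le b<B/2$, then $2b\le4(b-1)$, and two applications of (A.5) give $V_{2b}-V_b\le2\nu/n$. If $b\ge B/2$, then $b-1\ge B/4$, and (A.8) gives

$$V_{2b}-V_b\le F_\infty-F_{B/4}\le\frac{4\nu}n\sum_{i\ge0}2^{-\lfloor2^{i-2}\rfloor}\le\frac{12\nu}n=\delta.$$

The task is $\delta$-gradual, which completes (b).

**Step 7: prove (c).** For this reward, the best report is $s=P$. The expected reward is then $\mathbb EP^2=2\int_0^1U_T$. Let $\Phi(B)\in[0,1]$ be its maximum at budget $B$, and put $e=\operatorname{Reg}_B(T^{(B)})$.

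A nonnegative $1$-Lipschitz function on $[0,1]$ that vanishes at $1$ and reaches $e$ has integral at least $e^2/2$. Apply this to $V_B-U_{T^{(B)}}$. For every target-free $T$ of budget $B$, optimality gives

$$e^2/2\le\int_0^1(V_B-U_{T^{(B)}})\le\int_0^1(V_B-U_T)\le\operatorname{Reg}_B(T).$$

For the second claim, run $T^{(B)}$ and then a specialist attaining its regret. Output the answer most likely to be correct given both transcripts. This procedure has budget $2B$. Its value curve dominates $U_{T^{(B)}}$ and exceeds it by at least $e$ somewhere. The same area bound gives $\Phi(2B)-\Phi(B)\ge e^2$. Summing over $B=2^k$ completes the proof. ∎
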